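\documentclass[a4paper,USenglish]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\rows}{\operatorname{rows}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Est}{\mathsf{Est}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{The Price of Sublinear Time per Answer\\ for Differentially Private Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

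\begin{document}
\maketitle

\begin{abstract}
Blocki, Fichtenberger, Grigorescu and Mukherjee constructed a secret-shared problem of size $m$ for which differential privacy raises the query complexity from about $m^{2/3}$ to about $m$. We show that when time is measured per answer, the conflict already arises for ordinary marginals, and the gap is unbounded.

Consider any workload of counting queries that each depend on at most $k=O(1)$ of $d$ binary attributes, and let $\rho$ be its rank. Without privacy, reading $O(1)$ entries of the database answers any one of them to constant error. We prove that, for a small enough constant error, a $(1,o(1/n))$-differentially private mechanism that reads $q$ entries per answer and keeps $S$ bits of memory needs $n=\Omega\big(\sqrt{\rho}/(q(S+1))^{O(k^2)}\big)$ rows. With subpolynomial time and memory, independent noise is therefore almost optimal for every such workload, although $\tilde O(\sqrt d)$ rows suffice when resources are unrestricted.

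For $k$-way marginals and mechanisms without memory, we show that the tradeoff is $n^2q^{k-1}\approx d^k$ for $q\le d$. This is tight up to logarithmic factors and a factor $q^{\gamma}$, where $\gamma>0$ is arbitrary and the error is a constant depending on $k$ and $\gamma$. For two-way marginals on polylogarithmically many sparse rows, such mechanisms must read $\tilde\Omega(m)$ of the $m$ entries for a single answer. No cryptographic assumptions are used.
\end{abstract}

\section{Introduction}

The curator of a large sensitive table has two obligations that are easy to meet separately. Answers should come quickly, and a small random sample is enough for that. Answers should also protect the individuals in the table, and \emph{differential privacy} (DP)~\cite{DMNS06} permits a very large number of accurate answers, provided that their noise is carefully coordinated~\cite{BLR13,RR10,HR10}. This paper asks whether the coordination can be done in sublinear time.

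For a single low-sensitivity statistic, a sublinear-time approximation with tunable accuracy can be made private~\cite{BGMZ23}. Blocki, Fichtenberger, Grigorescu and Mukherjee~\cite{BFGM25} showed that sublinear time can be lost when there are many outputs. They encode each row by secret sharing and ask for the column averages of the decoded table. This problem of size $m$ can be solved with $\tilde O(m^{2/3})$ queries, while a private solution needs $\tilde\Omega(m)$. The gap is polynomial, and it comes from an encoding designed to make a partly read row useless. It leaves open whether the conflict affects the statistics that analysts ordinarily request from unencoded data, and how severe it can be for them.

{\bfseries Existing Bounds for Private Query Release. }
Let $D\in\{0,1\}^{n\times d}$ be a database with one row per individual. A \emph{$k$-way marginal} is the fraction of rows in which $k$ specified attributes all equal $1$. For constant $k$ and constant error, adding independent noise to each $k$-way marginal requires about $d^{k/2}$ rows. Private multiplicative weights requires only $\tilde O(\sqrt d)$ rows~\cite{HR10}, which is nearly optimal~\cite{BUV18}. The saving comes from a model of the whole table against which every answer is checked.

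{\bfseries Existing Models for Sublinear Time. }
When the output is long, it is standard to charge for each requested piece of it. In a \emph{local computation algorithm}~\cite{RTVX11}, every piece is computed from a few queries to the input and a random seed that is shared by all pieces. This measure suits marginals, since their number can exceed the size of the database.

{\bfseries Our Model. }
As in~\cite{BFGM25}, the input has size $m=nd$, and a \emph{query} reads one entry of $D$. We call the analyst's questions \emph{requests}. A $(q,S)$-mechanism answers each request with at most $q$ queries. It has a secret random seed of any length, so it can correlate its noise across requests. It also has $S$ bits of memory, which it may recompute from the entire database at no cost before each request arrives. Privacy is required of all answers jointly. Computation is free, so a lower bound on $q$ is also a lower bound on the time per answer.

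{\bfseries Earlier lower bounds do not apply. }
With unlimited $q$, a mechanism without memory can rebuild the same private synopsis for each request. With $S=\tilde O(d)$, it can store a private synthetic database and make no queries. Hence sample complexity bounds~\cite{BUV18} and bounds for stateless mechanisms~\cite{DNV12} cannot show that more than $\tilde O(\sqrt d)$ rows are needed here. A proof has to use both restrictions together.

{\bfseries Our Contribution. }
A workload is \emph{$k$-ary} if each of its predicates depends on at most $k$ attributes. Its \emph{rank} is the dimension of the real span of the predicates. The $k$-way marginals have rank $\binom dk$. Our first result says that the rank governs the sample complexity of all fast mechanisms with little memory.

\begin{theorem}[Informal Theorem]\label{thm:inf1}
Fix $k$ and a sufficiently small constant error, and consider $(1,1/n^2)$-DP. For every $k$-ary workload of rank $\rho$:
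\begin{enumerate}
\item Without privacy, $O(1)$ queries per answer suffice for every $n$.
\item With privacy, $n=\tilde O(\sqrt d)$ rows suffice if the whole database may be read, and $n=\tilde O(\sqrt\rho)$ rows suffice with $O(1)$ queries per answer and no memory.
\item Every private and accurate $(q,S)$-mechanism needs $n=\Omega\big(\sqrt\rho/(q(S+1))^{O(k^2)}\big)$.
\end{enumerate}
\end{theorem}

Thus the sample complexity is $\rho^{1/2\pm o(1)}$ for mechanisms limited to $q,S\le\rho^{o(1)}$. Any polynomial improvement over independent noise costs polynomial time per answer or polynomial memory. The formal statements are Lemma~\ref{lem:base} and Theorems~\ref{thm:main} and~\ref{thm:upper}. Without memory we obtain a nearly tight tradeoff.

\begin{theorem}[Informal Theorem]\label{thm:inf2}
Fix $k$, $\gamma>0$ and a sufficiently small constant error depending on both. Consider $(1,1/n^2)$-DP mechanisms with $S=0$.
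\begin{enumerate}
\item Every $k$-ary workload of rank $\rho$ needs $n=\Omega\big(\sqrt{\rho/q^{k-1+\gamma}}\big)$.
\item For $1\le q\le d$, every $k$-ary workload can be answered with $\tilde O(q)$ queries per answer from $n=\tilde O\big(\sqrt{d^k/q^{k-1}}\big)$ rows.
\item For suitable $n,w=\operatorname{polylog}(d)$, two-way marginals of rows with at most $w$ ones can be answered privately, but only with $\tilde\Omega(m)$ queries per answer.
\end{enumerate}
\end{theorem}

See Theorems~\ref{thm:nomem}, \ref{thm:sparse} and~\ref{thm:upper}. For example, take two-way marginals at a nearly optimal sample size $n=\tilde\Theta(\sqrt d)$, with no memory. Privacy raises the cost of one answer from $O(1)$ queries to between $d^{1-\gamma}$ and $\tilde O(d)$. On sparse rows it can raise the cost from constant to nearly linear.

We have not optimized the exponent $O(k^2)$. The upper bounds of Theorem~\ref{thm:inf2} count queries only, and their mechanism is not computationally efficient.

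\begin{remark}
The error must be a small constant for such lower bounds to hold. The predicate $x_1x_2$ is within $1/4$ of $(x_1+x_2)/2-1/4$, so two-way marginals with error $1/3$ reduce to one-way marginals, whose rank is only $d$.
\end{remark}

\subsection{Technical Overview}

{\bfseries Higher-order fingerprinting. }
A fingerprinting attack correlates each answer with the deviation of a row from its mean~\cite{Tardos08,BUV18,DSSUV15}. Suppose that $N$ answers each have constant total correlation with the rows, and that the $N$ tests are orthogonal. Then privacy forces $n=\Omega(\sqrt N)$. There are only $d$ orthogonal linear tests on a row. For the marginal on a set $J$ of attributes, we use instead the \emph{product} of the deviations over $J$. These tests are orthogonal for distinct $J$. Accuracy alone cannot force a correlation with them, since $\tilde O(\sqrt d)$ rows suffice in general. We show that accuracy does force it when few columns are read.

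{\bfseries Hidden groups. }
We secretly distribute columns among $G$ groups. Within each group, rows follow a random mixture of product distributions, and deviations are measured from the mixture component that generated the row. The attack uses only the requests that lie inside one group, which are about a $G^{1-k}$ fraction of all requests. If $G$ is somewhat larger than $q$, a mechanism that serves such a request will rarely find another column of the same group.

{\bfseries A few extra columns do not help. }
A rare discovery cannot simply be ignored, because our bound on its effect on the correlation grows with $q$. We therefore prove a fingerprinting lemma for estimators that see any constant number $r$ of columns of the group. On so few columns, the product test acts exactly like a first derivative in a suitable direction of the mixture parameters, and integration by parts applies. Taking $r$ large permits $G\approx q^{1+\gamma}$, which gives the nearly optimal exponent.

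{\bfseries Memory. }
The memory selects one of $2^S$ families of decision trees after seeing the data, so we need the correlation to be concentrated for each family. We split it into the part from rows that a tree reads and the part from rows that it does not read. The first part is handled by a moment argument that exposes few columns at a time. The second is handled by decoupling and hypercontractivity.

{\bfseries The matching mechanism. }
We cut the attributes into intervals of length about $q$ and run the median mechanism~\cite{RR10} on each union of $k$ intervals. Each of the $(d/q)^k$ runs spends privacy on only $\tilde O(q)$ answers. A small pilot sample predicts which steps of a run can be skipped, so that a run can be replayed with $\tilde O(q)$ queries.

\section{Related Work}

The closest work is~\cite{BFGM25}, whose access model we use. Their bound concerns the total cost of one output, and ours concerns the cost of each of many outputs. Positive results on private sublinear algorithms include~\cite{BGMZ23,FGMS26}. Subsampling was used to speed up individual answers in~\cite{FRR20,Blanc23}, and~\cite{HCL26} speeds up the selection step of private multiplicative weights.

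Independent noise is known to be nearly optimal under several other restrictions. Dwork, Naor and Vadhan~\cite{DNV12} show this for stateless mechanisms, and Bun, Steinke and Ullman~\cite{BSU17} for online mechanisms. Both use very large families of possible requests. Ullman~\cite{Ullman13} shows it for polynomial-time mechanisms that must handle arbitrary efficiently computable predicates, assuming one-way functions. The hardness result for two-way marginals in~\cite{UV11} is also cryptographic, and it applies to mechanisms that output synthetic data. The bounds in~\cite{KRSU10,ENU20} exceed $\tilde O(\sqrt d)$ for marginals when the noise is independent of the data or the error tends to zero. Space lower bounds for DP appear in~\cite{DSWZ23,ELM26}, in models without random access to the input.

Our fingerprinting lemma builds on the score and integration-by-parts arguments of~\cite{DSSUV15,BSU17,CWZ23}. Quadratic scores were used for covariance estimation in~\cite{KMS22,PH24}, where the model has a free parameter for each pair of attributes. Our model has only $O(d)$ parameters, and the additional tests are effective because of the query bound. The use of high moments to handle advice follows~\cite{IK10,GLLZ21}.

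\section{Preliminaries}\label{sec:prelims}

A database $D\in\cX^n$ has rows $x_1,\dots,x_n$ and entries $x_{tj}$. Unless stated otherwise, $\cX=\{0,1\}^d$. We write $\cX_w$ for the set of rows with at most $w$ ones. Two databases are neighbors if they differ in one row.

For a predicate $\phi:\{0,1\}^d\to\{0,1\}$, let $\phi(D)=\frac1n\sum_t\phi(x_t)$, and let $V(\phi)$ be the set of attributes on which $\phi$ depends. The marginal on $J$ is $\chi_J(x)=\prod_{j\in J}x_j$. Every predicate has a unique expansion
\[
\phi=\sum_{J\subseteq V(\phi)}\hat\phi_J\,\chi_J .
\]
By M\"obius inversion, the coefficients are integers with $|\hat\phi_J|\le2^{|J|}$. In particular $\sum_J|\hat\phi_J|\le3^k$ if $|V(\phi)|\le k$.

\begin{definition}[Mechanism]
Let $q\ge1$ and $S\ge0$ be integers. A $(q,S)$-mechanism for a workload $\cQ$ draws a secret seed $R$ independently of $D$ and then serves a sequence of requests from $\cQ$. Before the $\nu$-th request, it computes $\sigma\in\{0,1\}^S$ as an arbitrary function of $D$, $R$ and the earlier requests. It answers the request $\phi$ by running on $D$ a decision tree of depth at most $q$ with outputs in $[0,1]$. The tree is determined by $(R,\nu,\sigma,\phi)$. The mechanism is \emph{local} if $S=0$ and the tree does not depend on $\nu$.
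\end{definition}

\begin{definition}[Privacy and Accuracy]
A mechanism is $(\eps,\delta)$-DP if, for every fixed finite sequence of requests, its answer vectors $\mathbf a,\mathbf a'$ on any two neighbors satisfy $\Pr[\mathbf a\in O]\le e^\eps\Pr[\mathbf a'\in O]+\delta$ for all events $O$. It is $(\alpha,\beta)$-accurate if, for every database and every fixed sequence, each individual answer has error at most $\alpha$ with probability at least $1-\beta$.
\end{definition}

Our lower bounds need only these non-adaptive requirements. Our upper bounds are local, and they remain private when the answers to all of $\cQ$ are published. In upper bounds, $k$ and $\alpha\in(0,1)$ are fixed, $0<\eps\le1$, $0<\delta\le1/3$, and $\tilde O$ hides powers of $\log(d/\delta)$.

A \emph{target} is a pair $(\phi,J)$ with $J\ne\emptyset$ and $\hat\phi_J\ne0$. Note that then $|\hat\phi_J|\ge1$.

\begin{lemma}\label{lem:targets}
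Given linearly independent predicates, all but at most one of them can be completed to targets $(\phi_i,J_i)$ with pairwise distinct sets $J_i$.
\end{lemma}
\begin{proof}
The matrix of coefficients has full row rank, so it has a nonsingular square submatrix that uses all rows. A nonzero term of its determinant assigns distinct sets with nonzero coefficients to the predicates. At most one of these sets is empty.
\end{proof}

\begin{theorem}[Hypercontractivity, see {\cite[Section 3]{MOO10}}]\label{thm:hyper}
Let $F$ be a multilinear polynomial of degree at most $k$ in independent bits whose means lie in $[1/4,3/4]$. For $v>2$ we have $\|F\|_v\le(4\sqrt v)^k\|F\|_2$.
\end{theorem}

The next lemma is a form of the target-charging theorem of Cohen and Lyu~\cite{CL23}. We include a proof of the version that we need.

\begin{lemma}\label{lem:charge}
Consider a finite adaptive process in which each step, given the earlier outputs, is $(\eps_0,0)$-DP and has finitely many outcomes. Suppose that at most $L\ge1$ outputs ever differ from a special symbol $\bot$. If $\eps_0\le\eps/(16\sqrt L\ln(1/\delta))$, the process is $(\eps,\delta)$-DP.
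\end{lemma}
\begin{proof}
Put $\lambda=2\ln(1/\delta)/\eps$ and $\mu=64\lambda^2\eps_0^2\le1/L$. Let $P,P'$ be the laws of one step on two neighbors. Let $\zeta=P'/P-1$, and let $p$ be the probability under $P$ of a \emph{hit}, that is, an output other than $\bot$. Then $\E_P\zeta=0$ and $|\zeta|\le2\eps_0\le1/(4\lambda)$. It follows that $P(\bot)|\zeta(\bot)|\le2\eps_0p$, and so $\E_P\zeta^2\le8\eps_0^2p$. Taylor's theorem gives $3/4\le(1+\zeta)^{-\lambda}\le1-\lambda\zeta+3\lambda^2\zeta^2$. Hence
\[
\E_P\big[(P/P')^\lambda e^{-\mu\one[\text{hit}]}\big]\le1+24\lambda^2\eps_0^2p-\tfrac34(1-e^{-\mu})p\le1 .
\]
Multiplying over the steps, the total privacy loss $Y$ satisfies $\E e^{\lambda Y}\le e^{\mu L}\le e$. Therefore $\Pr[Y>\eps]\le e\delta^2\le\delta$.
\end{proof}

Define the estimator $\Est_M(J)$ as follows. Independently $M$ times, evaluate $\chi_J$ on a uniformly random row and flip the result with probability $1/4$. Return twice the average minus $1/2$. For $|J|\le k$ this takes at most $kM$ queries. Each noisy bit has its mean in $[1/4,3/4]$, and changing a row moves that mean by at most $1/(2n)$. So $\Est_M$ is $(2M/n,0)$-DP. By Hoeffding's inequality, its error exceeds $\eta$ with probability at most $2e^{-M\eta^2/2}$. This gives the standard independent-noise baseline.

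\begin{lemma}\label{lem:base}
A $k$-ary workload of rank $\rho\ge1$ has a local $(\eps,\delta)$-DP, $(\alpha,1/3)$-accurate mechanism with $O(1)$ queries per answer whenever $n\ge C\sqrt\rho\ln(1/\delta)/\eps$, where $C$ depends on $k$ and $\alpha$.
\end{lemma}
\begin{proof}
Every marginal that occurs in the expansion of a member of the workload also occurs in a member of a fixed basis. There are thus at most $2^k\rho$ such marginals. Give each its own part of the seed for running $\Est_M$. Choose a constant $M$ for which the error exceeds $\alpha/3^k$ with probability at most $2^{-k}/3$. Answer $\phi$ by $\sum_J\hat\phi_J\Est_M(J)$, clipped to $[0,1]$. Privacy follows from Lemma~\ref{lem:charge} with $L=2^k\rho$.
\end{proof}

\section{Hidden-Group Fingerprinting}\label{sec:fp}

Algorithm~\ref{alg:gen} generates our hard databases. Its parameters are integers $r\ge k$ and $G\ge1$, and a probability $p>0$ with $Gp\le1/2$. We set $h=2^{r+1}$ and use the density
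\[
f(y)=4\cos^2\big(2\pi(y-\tfrac12)\big),\qquad y\in[\tfrac14,\tfrac34].
\]
This density vanishes at both endpoints, is at most $4$, and satisfies $\int(f')^2/f=16\pi^2$.

\begin{algorithm}[!htb]
\caption{$Gen(r,G,p)$}\label{alg:gen}
\begin{algorithmic}[1]
\State For each column $j$, draw a \emph{label} $\ell_j$ that equals each $g\in[G]$ with probability $p$, and is $0$ otherwise.
\State For each column $j$, draw a \emph{type} $\tau_j\in[1/4,3/4]^h$ whose coordinates are independent with density $f$.
\State For each row $t$ and group $g\in[G]$, draw $z_{tg}\in[h]$ uniformly.
\State For each entry, draw $U_{tj}\in[0,1]$ uniformly.
\State If $\ell_j=0$, set $x_{tj}=0$. Otherwise set $\mu_{tj}=\tau_j(z_{t\ell_j})$ and $x_{tj}=\one[U_{tj}\le\mu_{tj}]$.
\State Output $D=(x_{tj})$ and the secret state $\Theta=(\ell,\tau,z)$.
\end{algorithmic}
\end{algorithm}

All draws are independent. We call $\omega_j=(\ell_j,\tau_j,(U_{tj})_t)$ the \emph{variable of column $j$}, and $z_g=(z_{tg})_t$ the \emph{variable of group $g$}. For columns with nonzero labels, define
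\[
y_{tj}=\frac{x_{tj}-\mu_{tj}}{\mu_{tj}(1-\mu_{tj})},\qquad Z_{J,t}=\prod_{j\in J}y_{tj},\qquad Z_J=\sum_{t=1}^nZ_{J,t}.
\]
Given $\Theta$, the $y_{tj}$ are independent, with $\E y_{tj}=0$, $\E[x_{tj}y_{tj}]=1$ and $|y_{tj}|\le4$. Hence, given $\Theta$, the variables $Z_{J,t}$ with $1\le|J|\le k$ have mean zero, are pairwise orthogonal, and are bounded by $4^k$.

The variable $Z_J$ has standard deviation of order $\sqrt n$. The next lemma shows that very little of it can be predicted from $r$ columns.

\begin{lemma}[Fingerprinting with Few Columns]\label{lem:few}
There is a positive integer $K$, depending only on $r$, with the following property. Let $A$ be a set of at most $r$ columns, conditioned to have the same nonzero label, and let $\emptyset\ne J\subseteq A$. For every $n$ and every real function $F$ of the entries in these columns,
\[
|\E[FZ_J]|\le\sqrt{K\,\E F^2}.
\]
\end{lemma}
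\begin{proof}
By generating unused columns we may assume that $|A|=r$. Write $b_j(z,1)=\tau_j(z)$ and $b_j(z,0)=1-\tau_j(z)$. Given the types, the rows restricted to $A$ are independent with law
\[
P(x)=\frac1h\sum_{z\in[h]}\prod_{j\in A}b_j(z,x_j).
\]
Let $P_{A\setminus J}$ be its marginal on $A\setminus J$. Since $\E[\one[x_{tj}=x_j]\,y_{tj}\mid\Theta]=2x_j-1$, we have
\[
\E\big[\one[x_t|_A=x]\,Z_{J,t}\mid\tau\big]=\Delta(x):=P_{A\setminus J}(x)\prod_{j\in J}(2x_j-1).
\]
Summing over the possible tables $X\in\{0,1\}^{n\times A}$, with rows $X_t$, gives
\begin{equation}\label{eq:score}
\E[FZ_J\mid\tau]=\sum_XF(X)\sum_t\Delta(X_t)\prod_{t'\ne t}P(X_{t'}).
\end{equation}

Fix $j_0\in J$ and let $A'=A\setminus\{j_0\}$. We look for a direction $v\in\bbR^h$ such that the derivative of $P$ with respect to $\tau_{j_0}$ in direction $v$ is $\Delta$. Let $\Pi$ be the $2^{r-1}\times h$ matrix with entries $\Pi(x',z)=\prod_{j\in A'}b_j(z,x'_j)$, for $x'\in\{0,1\}^{A'}$. Then $\partial_vP(x)=(2x_{j_0}-1)(\Pi v)(x|_{A'})/h$. So we need
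\begin{equation}\label{eq:system}
(\Pi v)(x')=h\,P_{A\setminus J}(x')\prod_{j\in J\setminus\{j_0\}}(2x'_j-1)\qquad\text{for all }x'.
\end{equation}
This linear system does not involve $\tau_{j_0}$.

Split $\Pi$ into four square blocks $\Pi_1,\dots,\Pi_4$, which are independent and identically distributed. Each $\tau_j(z)$ appears in only one column of $\Pi$, and it appears affinely. So $\det\Pi_1$ is a multilinear polynomial. It is not the zero polynomial, because $\Pi_1$ becomes a permutation matrix when the vectors $(\tau_j(z))_{j\in A'}$ run through $\{0,1\}^{A'}$.

If $Y$ has density $f$ and $a\ne0$, then $\E|aY+b|^{-1/2}\le8|a|^{-1/2}$ for every $b$. By induction on the number of variables, every nonzero multilinear polynomial in independent copies of $Y$ has a finite moment of order $-1/2$. In particular the blocks are almost surely invertible. Solve~\eqref{eq:system} using only the block whose determinant is largest in absolute value. Cramer's rule gives $\|v\|_2\le C_r/\max_l|\det\Pi_l|$ for a constant $C_r$, and so
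\[
\E\|v\|_2^2\le C_r^2\,\E\prod_{l=1}^4|\det\Pi_l|^{-1/2}=C_r^2\big(\E|\det\Pi_1|^{-1/2}\big)^4<\infty .
\]

For this $v$, the product rule turns~\eqref{eq:score} into $\E[FZ_J\mid\tau]=\partial_v\E[F\mid\tau]$. We integrate by parts in each coordinate of $\tau_{j_0}$. The vector $v$ does not depend on these coordinates, and the boundary terms vanish. Thus
\[
\E[FZ_J]=\E[F\psi],\qquad\text{where }\psi=-\sum_{z\in[h]}v(z)\frac{f'(\tau_{j_0}(z))}{f(\tau_{j_0}(z))}.
\]
Given the other types, the summands of $\psi$ are independent with mean zero. Hence $\E\psi^2=16\pi^2\,\E\|v\|_2^2$, which is bounded in terms of $r$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We now pass from functions of a few columns to decision trees on the whole database.

\begin{definition}[Live Targets]
A target $(\phi,J)$ is \emph{live in group $g\in[G]$} if the columns in $J$ have label $g$ and the columns in $V(\phi)\setminus J$ have label $0$. It is \emph{live} if it is live in some group.
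\end{definition}

We use the same letter $a$ for a decision tree and for its output on $D$, and we write $\rows(a)$ for the set of rows in which it makes a query. For a live target, define
\[
\val(a)=\frac{aZ_J}{\hat\phi_J}+K(a-\phi(D))^2,\qquad
\val^\circ(a)=\frac a{\hat\phi_J}\sum_{t\in\rows(a)}Z_{J,t}+K(a-\phi(D))^2 .
\]
An \emph{exposure} fixes the variables of some columns, together with the variables of the groups whose labels occur among those columns. All other groups are \emph{fresh}. Nonempty exposures are needed only in Section~\ref{sec:memory}.

\begin{lemma}\label{lem:one}
Suppose that
\begin{equation}\label{eq:cond}
(qp)^{r-k+1}\min\{q,n\}\le4^{-k}/8 .
\end{equation}
Let $(\phi,J)$ be a target with $|V(\phi)|\le k$, and let $a$ be a decision tree of depth at most $q$ with outputs in $[0,1]$. Condition on an exposure that avoids the columns $V(\phi)$, and on the target being live in a given fresh group $g$. Then $\E\val(a)=\E\val^\circ(a)\ge1/2$.
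\end{lemma}
\begin{proof}
The variables of the unexposed columns outside $V(\phi)$ are i.i.d.\ and independent of all other variables. We may therefore draw i.i.d.\ column variables $\omega'_1,\dots,\omega'_q$ in advance, and give $\omega'_l$ to the $l$-th such column that the tree opens. This does not change the law of $\val(a)$ or $\val^\circ(a)$. Condition on the labels of $\omega'_1,\dots,\omega'_q$. Call them \emph{bad} if more than $r-k$ of them equal $g$. This has probability at most $(qp)^{r-k+1}$.

The product $a\cdot\one[t\notin\rows(a)]$ is a function of the rows other than $t$. Also, $Z_{J,t}$ has mean zero over $(U_{tj})_{j\in J}$ when all other variables are fixed. So $\val(a)$ and $\val^\circ(a)$ have the same expectation for every choice of the labels. In particular, this expectation is always at least $-4^k\min\{q,n\}$.

Suppose that the labels are not bad. Fix also the variables of all groups other than $g$, and all $\omega'_l$ whose label is not $g$. Then $F=a-\phi(D)$ is a function of the entries in at most $r$ columns of group $g$, which include $J$. Since $g$ is fresh, these columns have the law in Lemma~\ref{lem:few}. On the generated rows we have $\phi=\sum_{J'\subseteq J}\hat\phi_{J'}\chi_{J'}$. Moreover, $\E[\chi_{J'}(x_{t'})Z_{J,t}\mid\Theta]$ is $1$ if $(J',t')=(J,t)$, and is $0$ for all other $J'\subseteq J$ and $t'$. Hence $\E[\phi(D)Z_J]=\hat\phi_J$, and
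\[
\E\val(a)\ge1-\sqrt{K\E F^2}+K\E F^2\ge\tfrac34 .
\]
Averaging over the labels gives $\E\val(a)\ge\frac34-2\cdot4^k\min\{q,n\}(qp)^{r-k+1}\ge\frac12$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

All of our lower bounds use the same adversary. We describe it first. Section~\ref{sec:warm} then treats mechanisms without memory, and Section~\ref{sec:memory} proves the main theorem.

Given $r$, set $\alpha=(32K)^{-1/2}$. Starting from an $(\alpha,1/3)$-accurate mechanism with $\eps\le1$, run $O(\log(1/\alpha))$ independent copies and return the median answer. Every answer then has mean squared error at most $2\alpha^2$. By composition, $q,S,\eps,\delta$ grow by a factor that depends only on $r$. In the proofs below we work with this boosted mechanism and keep the same names for its parameters. Thus $e^\eps-1=O(\eps)$, and we may assume that $\delta\le4^{-k}/(32n)$ by choosing the constant $c$ in each theorem small enough. Hidden constants depend only on $k$ and $r$.

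Fix targets $(\phi_i,J_i)$ for $i\in[T]$, with distinct sets $J_i$. Write $\hat\phi_i$ for the coefficient of $\chi_{J_i}$ in $\phi_i$, and let $N$ be the expected number of live targets. If $p=1/(2G)$, target $i$ is live with probability $2^{-|V(\phi_i)|}G^{1-|J_i|}$, so in that case
\begin{equation}\label{eq:N}
N\ge2^{-k}G^{1-k}\,T .
\end{equation}
Call the labels \emph{legal} if $\cX$ contains every row that is zero on all columns of label $0$. This always holds when $\cX=\{0,1\}^d$.

\medskip
\noindent{\bfseries Adversary $\cB$. }
\begin{enumerate}
\item Draw $(D,\Theta)\leftarrow Gen(r,G,p)$. If the labels are not legal, give every row the score $W_t=0$ and stop.
\item Draw $i_1,\dots,i_T\in[T]$ independently and uniformly. Request $\phi_{i_1},\dots,\phi_{i_T}$ and receive $a_1,\dots,a_T$.
\item Give row $t$ the score $W_t=\sum_{\nu:\,i_\nu\text{ live}}a_\nu Z_{J_{i_\nu},t}/\hat\phi_{i_\nu}$.
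\end{enumerate}

\noindent{\bfseries Analysis. }
Let $\Phi=\one[\text{legal}]\sum_{\nu:\,i_\nu\text{ live}}\val(a_\nu)$, where the $\nu$-th value refers to target $i_\nu$.

\begin{lemma}\label{lem:privacy}
If $\E\Phi\ge3N/16$, then $n(e^\eps-1)\ge\sqrt N/(23\cdot4^k)$.
\end{lemma}
\begin{proof}
The squared errors contribute at most $2\alpha^2KN=N/16$ to $\E\Phi$. Hence $\sum_t\E W_t\ge N/8$.

Fix a legal $\Theta$ and the requests, and let $m_i$ be the number of times that $i$ was drawn. Define $W'_t$ in the same way as $W_t$, but with the answers given on the database in which row $t$ is resampled given $\Theta$. The tests $Z_{J,t}$ still use the original row. The new answers are independent of that row, so orthogonality gives
\[
\E W'_t=0,\qquad\E(W'_t)^2\le16^k\sum_{i\text{ live}}m_i^2 .
\]
Both $|W_t|$ and $|W'_t|$ are at most $B_0=4^k\sum_{i\text{ live}}m_i$. We apply DP to each tail event and integrate. For the positive and negative parts, this gives
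\[
\E W_t^+\le e^\eps\,\E(W'_t)^++\delta B_0,\qquad\E W_t^-\ge e^{-\eps}\,\E(W'_t)^--\delta B_0 .
\]
Thus $\E W_t\le(e^\eps-1)\E|W'_t|+2\delta B_0$. Now average over $\Theta$ and the requests. Since $\E m_i=1$ and $\E m_i^2\le2$, Jensen's inequality gives
\[
N/8\le4^kn\big((e^\eps-1)\sqrt{2N}+2\delta N\big).
\]
The term with $\delta$ contributes at most $N/16$, and the lemma follows.
\end{proof}

\subsection{Warm Up: Mechanisms Without Memory}\label{sec:warm}

\begin{theorem}[Lower Bound Without Memory]\label{thm:nomem}
For every $k\ge1$ and $\gamma>0$ there are $\alpha,c>0$ such that the following holds. Let $\cQ$ be a $k$-ary workload of rank $\rho\ge2$, let $0<\eps\le1$ and let $\delta\le c/n$. If $\cQ$ has an $(\eps,\delta)$-DP, $(\alpha,1/3)$-accurate $(q,0)$-mechanism on $n$ rows, then
\[
n\ge\frac c\eps\sqrt{\frac{\rho}{q^{k-1+\gamma}}} .
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:targets} provides $T\ge\rho/2$ targets with distinct sets. Let
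\[
\xi=\lceil k/\gamma\rceil,\qquad r=k+\xi-1,\qquad G=\lceil4^{k+1}q^{1+1/\xi}\rceil,\qquad p=1/(2G).
\]
Then $(qp)^\xi q\le(8\cdot4^k)^{-\xi}$, so~\eqref{eq:cond} holds. Once the seed and the requests are fixed, each answer comes from a fixed decision tree. Lemma~\ref{lem:one} with the empty exposure therefore gives $\E\Phi\ge N/2$. By Lemma~\ref{lem:privacy}, $n=\Omega(\sqrt N/\eps)$. Finally, \eqref{eq:N} gives $N=\Omega(\rho/q^{k-1+\gamma})$.
\end{proof}

Using one small group gives the result for sparse rows. Here privacy and accuracy are both required only on $\cX_w^n$.

\begin{theorem}[Sparse Rows]\label{thm:sparse}
There are absolute constants $\alpha,c,C>0$ such that the following holds whenever $Cn\le w\le d$. Every $(1,c/n)$-DP, $(\alpha,1/3)$-accurate $(q,0)$-mechanism for the two-way marginals on $\cX_w^n$ has $q\ge cd/n^2=cm/n^3$.
\end{theorem}
\begin{proof}
Take $k=r=2$, $G=1$ and $p=C_1n/d$, where $C_1\ge1$ is a large constant and $C\ge8C_1$. Use all targets $(\chi_J,J)$ with $|J|=2$. Then $N=\binom d2p^2\ge C_1^2n^2/4$.

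Suppose that $qpn\le1/128$, so that~\eqref{eq:cond} holds. The decision trees of the mechanism can be run on any binary table, if we complete them arbitrarily on paths that no sparse database follows. Lemma~\ref{lem:one} shows that the sum in the definition of $\Phi$, without the factor $\one[\text{legal}]$, has expectation at least $N/2$.

Given that one target is live, the number of other nonzero labels is binomial with mean at most $C_1n\le(w-2)/6$. By a Chernoff bound, the labels are then illegal with probability at most $2^{2-w}$. We always have $|\val|\le16n+K$. For large $C$ it follows that
\[
\E\Phi\ge N/2-N(16n+K)2^{2-w}\ge N/4 .
\]
Lemma~\ref{lem:privacy} now gives $n=\Omega(C_1n)$, where the hidden constant does not depend on $C_1$. This is false for large $C_1$. Hence $q>d/(128C_1n^2)$.
\end{proof}

\subsection{Allowing Memory and Preprocessing}\label{sec:memory}

\begin{theorem}[Main Theorem]\label{thm:main}
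For every $k\ge1$ there are $\alpha,c>0$ such that the following holds. If a $k$-ary workload of rank $\rho$ has a $(1,c/n)$-DP, $(\alpha,1/3)$-accurate $(q,S)$-mechanism on $n$ rows, then
\[
n^2\ge\frac{c\,\rho}{\big(q(S+1)\big)^{5k^2}} .
\]
\end{theorem}

If most requests shared one attribute, the memory could be devoted to the group of that attribute. So we first pass to a workload in which no attribute is popular.

\begin{lemma}\label{lem:spread}
Let $\cQ$ be a $k$-ary workload of rank $\rho\ge1$, and let $\kappa\ge1$. After fixing some attributes to constants, one can choose $T'\ge\rho/(2\kappa)^k$ linearly independent restrictions of predicates in $\cQ$ such that at most $T'/\kappa$ of them depend on any one attribute.
\end{lemma}
\begin{proof}
Start with a basis. Suppose that more than a $1/\kappa$ fraction of its members depend on attribute $j$, and keep only these members. Each of them satisfies $\phi=x_j\,\phi|_{x_j=1}+(1-x_j)\,\phi|_{x_j=0}$. So for one value of $x_j$, the rank of their restrictions is at least half their number. Fix $x_j$ to this value, choose a basis of the restrictions, and repeat. Each round divides the size by at most $2\kappa$ and lowers the arity by at least one. There are therefore at most $k$ rounds.
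\end{proof}

We use $r=k$ and the parameters
\[
B=4^kq+K,\quad u=8B(S+1),\quad Q=u(q+k),\quad G=32BQ,\quad p=\frac1{2G},\quad\kappa=2^{k+1}G^k .
\]
Then $G=O(q^3(S+1))$, and~\eqref{eq:cond} holds. If $\rho\le(2\kappa)^k$, Theorem~\ref{thm:main} follows from $n\ge1$. Otherwise Lemma~\ref{lem:spread} gives $T'\ge2$ predicates. Filling in the constant columns turns our mechanism into a mechanism for these predicates, with the same parameters. Lemma~\ref{lem:targets} then gives $T\ge T'/2$ targets. By~\eqref{eq:N},
\begin{equation}\label{eq:degree}
\text{each column lies in }V(\phi_i)\text{ for at most }2T/\kappa\le N/G\text{ indices }i .
\end{equation}

In the next two lemmas, the seed and the position $\nu$ are fixed. Let $a_i^\sigma$ be the tree that answers $\phi_i$ when the memory holds $\sigma$. The first lemma concerns the rows that are read.

\begin{lemma}\label{lem:read}
$\displaystyle\E\min_{\sigma}\sum_{i\text{ live}}\val^\circ(a_i^\sigma)\ge N/4$.
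\end{lemma}
\begin{proof}
Fix $\sigma$. Let $Y_i=B-\val^\circ(a_i^\sigma)$ if $i$ is live, and $Y_i=0$ otherwise. Then $0\le Y_i\le2B$. Put $\Gamma_\sigma=\sum_iY_i$.

Consider any exposure of at most $Q$ columns. By~\eqref{eq:degree}, at most $QN/G$ targets involve an exposed column, and together they contribute at most $2BQN/G$ to $\Gamma_\sigma$. Every other target keeps its original probability of being live, and this probability is divided equally among the $G$ groups. At most $Q$ groups are not fresh. Given that such a target is live in a fresh group, Lemma~\ref{lem:one} bounds the mean of $Y_i$ by $B-1/2$. Therefore
\begin{equation}\label{eq:exposure}
\E[\Gamma_\sigma\mid\text{exposure}]\le N\big(B-\tfrac12\big)+4BQN/G=N\big(B-\tfrac38\big).
\end{equation}

The value of $Y_i$ is determined by exposing the columns in $V(\phi_i)$ and then the columns that the tree opens, together with their groups. So any product $Y_{i_1}\cdots Y_{i_l}$ with $l<u$ is determined by an adaptively chosen exposure of at most $Q$ columns. Given that exposure, the remaining variables have their original product law. Expanding $\Gamma_\sigma^l$ into these nonnegative products and using~\eqref{eq:exposure}, we get $\E\Gamma_\sigma^{l+1}\le N(B-\frac38)\,\E\Gamma_\sigma^l$. Hence
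\[
\E\max_\sigma\Gamma_\sigma\le\Big(\sum_\sigma\E\Gamma_\sigma^u\Big)^{1/u}\le2^{S/u}N\big(B-\tfrac38\big)\le\Big(1+\frac1{8B}\Big)N\big(B-\tfrac38\big)\le N\big(B-\tfrac14\big).
\]
The expectation in the lemma equals $NB-\E\max_\sigma\Gamma_\sigma$.
\end{proof}

The memory can also carry information about rows that are not read. Their contribution is
\[
\Psi_\sigma=\sum_{i\text{ live}}\big(\val(a_i^\sigma)-\val^\circ(a_i^\sigma)\big)=\sum_{i\text{ live}}\frac{a_i^\sigma}{\hat\phi_i}\sum_{t\notin\rows(a_i^\sigma)}Z_{J_i,t}.
\]
We bound it with the standard device of decoupling by a random subset (see~\cite{dlPG99}).

\begin{lemma}\label{lem:unread}
$\displaystyle\E\max_\sigma|\Psi_\sigma|=O\big(q(S+1)^{k/2}\sqrt{nN}\big)$.
\end{lemma}
\begin{proof}
Condition on $\Theta$, and let $N_\Theta$ be the number of live targets. Fix $\sigma$ and omit it from the notation. Let $H\subseteq[n]$ contain each row independently with probability $\theta=1/(2q)$. Define
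\[
b_i^H=\frac{a_i\,\one[H\cap\rows(a_i)=\emptyset]}{\hat\phi_i\,\theta(1-\theta)^{|\rows(a_i)|}},\qquad
\Psi^H=\sum_{t\in H}\sum_{i\text{ live}}b_i^HZ_{J_i,t}.
\]
Fix $D$, and consider the event that $t\in H$ and $H\cap\rows(a_i)=\emptyset$. Its probability is $\theta(1-\theta)^{|\rows(a_i)|}$ if $t\notin\rows(a_i)$, and $0$ otherwise. Hence $\Psi=\E_H\Psi^H$.

We have $|b_i^H|\le4q$. Moreover, $b_i^H$ depends only on the rows outside $H$, since it can be computed by running the tree and returning $0$ as soon as the tree asks for a row in $H$. Given $H$ and those rows, $\Psi^H$ is a multilinear polynomial of degree at most $k$ in independent bits with means in $[1/4,3/4]$. By orthogonality, its $L_2$ norm is at most $4^{k+1}q\sqrt{nN_\Theta}$. Theorem~\ref{thm:hyper} with $v=S+3$, followed by Minkowski's inequality over $H$, gives
\[
\|\Psi\|_v\le(4\sqrt v)^k\,4^{k+1}q\sqrt{nN_\Theta}.
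\]
Given $\Theta$, we have $\E\max_\sigma|\Psi_\sigma|\le2^{S/v}\max_\sigma\|\Psi_\sigma\|_v$. The lemma follows because $\E\sqrt{N_\Theta}\le\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The memory $\sigma_\nu$ at position $\nu$ is computed before the request arrives. So $i_\nu$ is uniform given $D$, $\Theta$, the seed and $\sigma_\nu$. Therefore
\[
\E\Phi=\frac1T\sum_{\nu=1}^T\E\sum_{i\text{ live}}\val(a_i^{\sigma_\nu})\ge\frac N4-O\big(q(S+1)^{k/2}\sqrt{nN}\big),
\]
where we applied Lemmas~\ref{lem:read} and~\ref{lem:unread} for each seed and each position.

If the subtracted term is at most $N/16$, Lemma~\ref{lem:privacy} gives $n^2=\Omega(N)$. Otherwise $n^2\ge n=\Omega(N/(q^2(S+1)^k))$. We have $T=\Omega(\rho/G^{k^2})$, so~\eqref{eq:N} gives $N=\Omega(\rho/G^{k^2+k-1})$. In both cases,
\[
n^2=\Omega\left(\frac{\rho}{q^{3k^2+3k-1}\,(S+1)^{k^2+2k-1}}\right).
\]
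Both exponents are at most $5k^2$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\cQ$ be a $k$-ary workload. In each of the following cases there is a local $(\eps,\delta)$-DP mechanism whose answers to all of $\cQ$ simultaneously have error at most $\alpha$, with probability at least $1-\delta$.
\begin{enumerate}
\item For $\cX=\{0,1\}^d$ and any integer $1\le s\le d$, it makes $\tilde O(s)$ queries per answer, and $\tilde O\big(\sqrt{d^k/s^{k-1}}/\eps\big)$ rows suffice.
\item For $\cX=\cX_w$ with $1\le w\le d$, it makes $\tilde O(d)$ queries per answer, and $\tilde O(\sqrt w/\eps)$ rows suffice.
\end{enumerate}
\end{theorem}

For the $k$-way marginals, the first item matches Theorem~\ref{thm:nomem} up to logarithmic factors and $q^\gamma$. For the third item of Theorem~\ref{thm:inf2}, let $n$ be a large enough power of $\log d$ and let $w=\lceil Cn\rceil$. Then the second item above and Theorem~\ref{thm:sparse} both apply.

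We first describe the mechanism for marginals. Let $\cU$ be a family of at most $d^k$ \emph{blocks} $U\subseteq[d]$ such that every set of at most $k$ attributes lies in a block. Suppose that the rows in $\cX$ have at most $2^b$ distinct restrictions to each block, for an integer $b\ge1$. Set
\[
\Lambda=\ln(48d^{2k}/\delta),\qquad\eta=\frac\alpha{8\Lambda},\qquad M=\lceil2\Lambda/\eta^2\rceil,\qquad Q_0=\lceil8e^4(Mb+\Lambda)\rceil .
\]
Each block has its own part of the seed. To answer $\chi_J$, the mechanism runs Algorithm~\ref{alg:block} on the first block that contains $J$, and returns $a_J$ clipped to $[0,1]$. A run stops early if $\cC$ becomes empty, after $Mb+1$ hits, or after $Q_0$ calls to $\Est_M$. In that case its remaining answers are $0$.

\begin{algorithm}[!htb]
\caption{$Block(U)$}\label{alg:block}
\begin{algorithmic}[1]
\State Read the attributes $U$ of $M$ independent uniform rows, forming the pilot sample $\widetilde D$.
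\State Let $\cC$ be the set of all tables of $M$ rows from $\cX$, restricted to $U$.
\For{each nonempty $J\subseteq U$ with $|J|\le k$, in a fixed order}
\State Let $\med_J$ be a median of $\chi_J(X)$ over $X\in\cC$, and set $a_J=\med_J$.
\State Set $\theta_J=\alpha/2-\eta E_J$, where $E_J$ is exponential with mean $1$.
\If{$|\chi_J(\widetilde D)-\med_J|>\theta_J-2\eta$}\label{line:pilot}
\State $e_J\leftarrow\Est_M(J)$
\If{$|e_J-\med_J|>\theta_J$}\Comment{a hit}
\State Set $a_J=e_J$, and delete from $\cC$ every $X$ with $|\chi_J(X)-e_J|>2\eta$.
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:block}
A run on $U$ makes $\tilde O(|U|+b)$ queries. If $n\ge32M\sqrt{|\cU|(Mb+1)}\,\ln(2/\delta)/\eps$, then the outputs of all blocks are jointly $(\eps,\delta)$-DP. With probability at least $1-\delta$, they all have error at most $\alpha$.
\end{lemma}
\begin{proof}
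A run makes at most $M|U|+kMQ_0$ queries, which proves the first claim.

Define an \emph{ideal} run that always enters the branch in Line~\ref{line:pilot} and has no limit on calls. It does not use the pilot sample. Fix the thresholds $\theta_J$, which are independent of the data. Let each ideal step report $e_J$ on a hit and $\bot$ otherwise. These reports determine the answers. Each step is $(2M/n,0)$-DP given the earlier reports, and all blocks together have at most $|\cU|(Mb+1)$ hits. By Lemma~\ref{lem:charge}, the ideal runs are jointly $(\eps,\delta/2)$-DP.

Couple the real and ideal runs by drawing all $e_J$ and $E_J$ in advance. Call the outcome \emph{good} if, in every block and for every $J$, both $e_J$ and $\chi_J(\widetilde D)$ are within $\eta$ of $\chi_J(D)$, and $E_J\le\Lambda$. There are at most $d^{2k}$ pairs $(U,J)$, so the outcome is good except with probability $5d^{2k}e^{-\Lambda}$. A good outcome has three consequences.
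\begin{enumerate}
\item We have $|e_J-\chi_J(\widetilde D)|\le2\eta$. So a step that the real run skips is not a hit in the ideal run, and the two runs agree unless the real run uses all $Q_0$ calls.
\item The table $\widetilde D$ is never deleted from $\cC$. Since $\theta_J\ge3\alpha/8>2\eta$, each hit deletes at least half of $\cC$. Initially $|\cC|\le2^{Mb}$, so there are at most $Mb$ hits, and the ideal run does not stop early.
\item Every ideal answer has error at most $\alpha/2+\eta\le\alpha$.
\end{enumerate}

It remains to bound the number of calls. Say that a call is \emph{sure} if $|\chi_J(\widetilde D)-\med_J|>\theta_J+2\eta$. Given the pilot sample and the earlier steps, there is a number $y$ such that step $J$ makes a call exactly when $E_J>y$, and makes a sure call exactly when $E_J>y+4$. Each call is therefore sure with conditional probability at least $e^{-4}$. On a good outcome, every sure call is a hit. So the probability that the outcome is good and a given block uses $Q_0$ calls is at most
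\[
\Pr[\operatorname{Bin}(Q_0,e^{-4})\le Mb]\le e^{-\Lambda},
\]
by a Chernoff bound.

Altogether, the real outputs equal the ideal outputs and are accurate, except with probability $6d^{2k}e^{-\Lambda}=\delta/8$. The real outputs are therefore $(\eps,\delta')$-DP with $\delta'=\delta/2+(1+e^\eps)\delta/8\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By the expansion in Section~\ref{sec:prelims}, it suffices to answer the marginals of order at most $k$ with error $\alpha/3^k$. Each request then needs at most $2^k$ runs.

For the first item, cut $[d]$ into $\lceil d/s\rceil$ intervals of length at most $s$. Let $\cU$ consist of the nonempty unions of at most $k$ intervals, and let $b=ks$. Then $b|\cU|=O(d^k/s^{k-1})$. For the second item, take $\cU=\{[d]\}$ and $b=\min\{d,\lceil w\log_2(d+1)\rceil\}$. In both cases the claim follows from Lemma~\ref{lem:block}.
\end{proof}

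\end{document}
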